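\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\bphi}{{\B\varphi}}
\newcommand{\bth}{{\B\vartheta}}
\newcommand{\bu}{{\B u}}
\newcommand{\bv}{{\B v}}
\newcommand{\bw}{{\B w}}
\newcommand{\br}{{\B r}}
\newcommand{\bt}{{\B t}}
\newcommand{\bz}{{\B z}}
\newcommand{\Gm}{\B{\mathcal G}^{\B m}}
\newcommand{\norm}[1]{\|#1\|}

\title{\scshape Stable eigenvalues of any multiplicity\\ at optimal elastic structures:\\ Multi-phase-field examples on slit domains}
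\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimality system of Garcke, H\"uttl and Knopf for the phase-field optimization of elastic eigenvalues assumes simple eigenvalues, on the grounds that small perturbations split multiple ones. We show that at optimal designs every multiplicity occurs stably. Fix a dimension $d\ge2$, integers $k,M\ge1$, positive volume fractions, and affinely interpolated materials whose densities are not all equal. Every bounded Lipschitz design domain can be slit, removing arbitrarily little volume, so that the maximized $k$-th eigenvalue has multiplicity exactly $M$ at every local optimum, provided that the weight of the Ginzburg--Landau energy is small. For the cost $1/\lambda_k$, any weight may be prescribed before the slits are chosen. The conclusion persists under all sufficiently small perturbations of the slit domain, the materials and the volume fractions, and the first-order condition cannot be written with fewer than $M$ eigenfunctions.
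\end{abstract}

\section{Introduction}

A standard way to protect an elastic structure from resonance is to distribute its materials so that a selected eigenfrequency becomes large. The analysis of this task depends on the multiplicity of the corresponding eigenvalue. A simple eigenvalue is differentiable with respect to the design, and its derivative is computed from one eigenfunction. A multiple eigenvalue has in general only one-sided directional derivatives.

Garcke, H\"uttl and Knopf \cite{GHK} represent the materials in a design domain $\Omega\subset\R^d$ by a vector-valued phase-field $\bphi$. Their state equation is
\begin{equation}\label{EWP}
\left\{\begin{aligned}
-\nabla\cdot[\C(\bphi)\E(\bw)]&=\lambda^\bphi\rho(\bphi)\bw&&\text{in }\Omega,\\
\bw&=\B0&&\text{on }\Gamma_D,\\
[\C(\bphi)\E(\bw)]\B n&=\B0&&\text{on }\partial\Omega\setminus\Gamma_D.
\end{aligned}\right.
\end{equation}
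If one eigenvalue is selected, they minimize
\begin{equation}\label{OBJ}
J(\bphi)=\Psi(\lambda_k^\bphi)+\gamma E^\eps(\bphi)
\end{equation}
with prescribed volume fractions, where $E^\eps$ is a Ginzburg--Landau energy. Their optimality system \cite[Thm.~6.2]{GHK} requires $\lambda_k^\bphi$ to be simple at the minimizer. For $k=1$ they give a substitute based on semi-derivatives \cite[Rem.~6.3]{GHK}. Simplicity is also assumed for the optimality conditions in the subsequent papers \cite{GHKKL,GHKK}. It is motivated in \cite[Sect.~4.3]{GHK} by the observation that physical imperfections and numerical errors tend to separate equal eigenvalues.

This reasoning concerns a fixed design, whereas a minimizer adapts to the perturbed data. It is therefore natural to ask whether simplicity at minimizers can be proved for generic data, or whether at least a bounded number of eigenfunctions suffices for the optimality system. We show that neither improvement is possible, already in the plane. The following is a special case of Theorem~\ref{main} and Corollary~\ref{cor}.
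\begin{quote}\itshape
Let $d\ge2$ and $k,M\ge1$. Let $\C$ and $\rho$ be affine, let $\rho$ be non-constant, and let $\Psi(\lambda)=1/\lambda$. Fix $\gamma$, $E^\eps$ and positive volume fractions. From every bounded Lipschitz design domain one can remove a compact set of arbitrarily small measure so that every local minimizer of \eqref{OBJ} satisfies
\begin{equation}\label{MULT}
\lambda_{k-1}^\bphi<\lambda_k^\bphi=\dots=\lambda_{k+M-1}^\bphi<\lambda_{k+M}^\bphi
\qquad(\lambda_0^\bphi:=0).
\end{equation}
The same holds after every sufficiently small perturbation of the new domain, the materials and the volume fractions.
\end{quote}
The clamped boundary $\Gamma_D$ is not changed. The materials may be isotropic or anisotropic, and one material together with the weak void phase of \cite{GHK} is enough. Any $\Psi$ with $\Psi'<0$ is allowed if $\gamma$ is small. All $M$ eigenfunctions are needed in the first-order condition. On polyhedral domains, the equalities in \eqref{MULT} also hold exactly for sufficiently fine conforming piecewise affine discretizations.

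Multiple optimal eigenvalues have a long history. Olhoff and Rasmussen \cite{OR} found a double buckling load for the optimal clamped column; see Cox and Overton \cite{CO} for a rigorous treatment of that problem. For columns, the order of the differential equation bounds the multiplicity. Optimality conditions that allow for any multiplicity are given in \cite{SLO}. For matrix families, Pataki \cite{Pataki} proved lower bounds on optimal multiplicities, and their behaviour under non-degeneracy conditions is studied in \cite{SF,BLO}. For the Laplacian, arbitrary multiplicities were constructed by Colin de Verdi\`ere \cite{CdV87} and, on star-shaped domains, by Chen, Long and Zhang \cite{CLZ}. These require a tuned geometry, as the spectrum is generically simple \cite{Uhl}. In planar elasticity, Henrot, Lemenant and Privat \cite[Lem.~4.1]{HLP} show that the first Dirichlet eigenvalue is at most double on a $C^3$ domain that minimizes it at given area. We are not aware of an earlier design problem in continuum elasticity in which arbitrarily large optimal multiplicities were shown to occur for open sets of data.

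Our slits divide most of the domain into cubes joined by short thin bars. At low frequencies each cube can only rotate, and the phase-field controls the moments of inertia. The limit problem is a semidefinite program all of whose dual solutions have rank $M$. Multipliers of smaller rank cannot converge to such a solution. This turns an asymptotic description of the spectrum into exact equalities between eigenvalues, and it also gives stability without any transversality assumption.

Two ingredients come from earlier work. The triangular pattern of couplings is that of the planar graphs in \cite{CdV98}, which E.-Nagy, Laurent and Varvitsiotis \cite{ELV} used to force solutions of high rank in semidefinite programs with prescribed diagonal. The realization of a given quadratic form by elastic bars is in the spirit of \cite{CS,GMO}. We prove the versions that we need, since our estimates must hold for all competing phase-fields.

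Section~2 fixes the setting, and Section~3 contains the construction. In Section~4 we analyze the state equation as the slits close. The main theorem is proved in Section~5. Section~6 treats objectives with several eigenvalues and finite element discretizations.

\section{Formulation of the problem}

\subsection{The design domain and the materials}

Let $d,N\ge2$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $\Gamma_D\subset\partial\Omega$ be relatively open and non-empty. We write $\B G=\{\B y\in\R^N: y_i\ge0,\ \sum_iy_i=1\}$ for the Gibbs simplex. Given $\B m\in\B G$ with positive components, the admissible phase-fields form the convex set
\[
\Gm=\Big\{\bphi\in H^1(\Omega;\R^N)\;\Big|\;\bphi\in\B G\text{ a.e.},\ \int_\Omega\bphi=|\Omega|\,\B m\Big\}.
\]
No regions of material or void are prescribed. We use the material laws proposed in \cite[Sects.~2.3 and 2.4]{GHK},
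\begin{equation}\label{LAW}
\C(\bphi)=\sum_{i=1}^N\varphi_i\,\C_i,\qquad \rho(\bphi)=\sum_{i=1}^N\varphi_i\,\varrho_i .
\end{equation}
The tensors $\C_i$ have the usual symmetries and are positive definite on symmetric matrices. \emph{The densities $\varrho_i$ are positive and not all equal.} Void is treated as one of the materials, with small but fixed coefficients.

\subsection{The state equation and the optimization problem}

Let $H^1_D(\Omega)$ be the space of fields in $H^1(\Omega;\R^d)$ that vanish on $\Gamma_D$, and let $\E(\bu)$ be the symmetrized gradient. Norms without a subscript are $L^2$-norms. We set
\[
A_\bphi(\bu,\bv)=\int_\Omega\C(\bphi)\E(\bu):\E(\bv),\qquad
B_\bphi(\bu,\bv)=\int_\Omega\rho(\bphi)\,\bu\cdot\bv,
\]
and write $A_\bphi(\bu)$, $B_\bphi(\bu)$ for the quadratic forms. The weak form of \eqref{EWP} is $A_\bphi(\bw,\cdot)=\lambda B_\bphi(\bw,\cdot)$ on $H^1_D(\Omega)$. Its eigenvalues $0<\lambda_1^\bphi\le\lambda_2^\bphi\le\dots$ are given by the min-max principle. Orthonormality of eigenfunctions always refers to $B_\bphi$.

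For $\eps>0$ and $\psi_0\in C^{1,1}(\R^N)$, let
\[
E^\eps(\bphi)=\int_\Omega\Big(\frac\eps2|\nabla\bphi|^2+\frac1\eps\psi_0(\bphi)\Big).
\]
We minimize \eqref{OBJ} over $\Gm$, where $\gamma>0$ and $\Psi\in C^1((0,\infty))$ is bounded from below. A global minimizer exists by the direct method \cite[Thm.~6.1]{GHK}. As in \cite{GHK}, local minimality refers to the norm of $H^1\cap L^\infty$.

\subsection{Perturbations of the data}

\begin{Def}[Perturbed data]\label{pert}
Let $\tau>0$ be small. A \emph{$\tau$-perturbation} of $(\Omega,\Gamma_D,\C_i,\varrho_i,\B m)$ is a tuple $(\Phi(\Omega),\Phi(\Gamma_D),\tilde\C_i,\tilde\varrho_i,\tilde{\B m})$ with $\Phi:\R^d\to\R^d$, $\tilde{\B m}\in\B G$ and
\[
\norm{\Phi-\mathrm{id}}_{W^{1,\infty}},\quad \norm{\tilde\C_i-\C_i}_{L^\infty},\quad
\norm{\tilde\varrho_i-\varrho_i}_{L^\infty},\quad|\tilde{\B m}-\B m|\ \le\ \tau .
\]
The coefficients $\tilde\C_i$ and $\tilde\varrho_i$ may depend measurably on the position, and $\tilde\C_i$ has the usual symmetries.
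\end{Def}

The optimization problem is defined in the same way for perturbed data, and the direct method again provides a minimizer.

\section{Construction of the design domain}

We fix a design domain $\Omega_0$ with clamped part $\Gamma_D$, the materials, the vector $\B m$, and integers $k,M\ge1$. Constants $c,C>0$ do not depend on the slit parameter $\eta$ introduced below. Let $m_*\in(0,1)$ be the total volume fraction of the materials of maximal density.

\subsection{The cells and their labels}

We choose finitely many closed cubes $Q_j\subset\Omega_0$ of a cubic grid, called \emph{cells}, with the following properties.
\begin{itemize}
\item Any two cells are joined by a chain of cells in which consecutive ones share a face.
\item The \emph{frame} $F=\Omega_0\setminus\bigcup_jQ_j$ is a connected Lipschitz domain, and $|F|+k|Q_1|<m_*|\Omega_0|$.
\item There is a block of $2M\times M\times1\times\dots\times1$ cells, and there are at least $k$ further cells.
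\end{itemize}
If $\Omega_0$ is a box, the cells can fill a slightly smaller box. In general, take a compact connected subset of $\Omega_0$ of almost full measure, and all cubes of a fine grid that meet it. Their face-adjacency graph is connected, and we fix a spanning tree. Divide each cube into $n^d$ cells, with $n$ large and odd, and discard its outer layer of cells. For each edge of the tree, restore the two cells at the centre of the corresponding face. The union of the cells is a thickened tree. It is a Lipschitz polyhedron homeomorphic to a ball, and all three properties follow.

Let $\T=\{(p,q):1\le p\le q\le M\}$. Number the columns of the block by $2,\dots,2M+1$ and its rows by $0,\dots,M-1$. The \emph{brick} with label $(p,q)\in\T$ consists of the two cells in row $q-p$ and columns $p+q$, $p+q+1$. Different bricks have no cell in common. For $p<q$, any two of the three bricks
\begin{equation}\label{TRI}
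(p,q-1),\qquad(p+1,q),\qquad(p,q)
\end{equation}
touch along a face of a cell, with normal $\B e_1$ or $\B e_2$.

Enumerate the remaining cells so that each shares a face with a brick cell or an earlier cell, which we call its parent. The last $k-1$ cells receive new, distinct labels, forming a set $\Z$. Every other cell inherits the label of its parent and is said to be \emph{tied} to it. The two cells of a brick are also said to be tied. Thus two cells have the same label if and only if a chain of ties joins them. We denote the label of $Q_j$ by $a(j)$, and regard $\R^\T$ and $\R^\Z$ as coordinate subspaces of $\R^{\T\cup\Z}$.

Let $x^j$ be the centre of $Q_j$, and consider the infinitesimal rotation
\[
\B\omega_j(x)=\big(-(x_2-x^j_2),\;x_1-x^j_1,\;0,\dots,0\big).
\]
For $\xi\in\R^{\T\cup\Z}$, let $\B U_\xi$ equal $\xi_{a(j)}\B\omega_j$ on $Q_j$ and $\B0$ on $F$.

\subsection{The limit inertia and the limit stiffness}

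Let $\A$ be the set of measurable maps $\bth:\Omega_0\to\B G$ with mean value $\B m$. For $\bth\in\A$ we define the positive definite diagonal form
\[
I_\bth(\xi)=\int_{\Omega_0}\rho(\bth)|\B U_\xi|^2=\sum_{a\in\T\cup\Z}I_a(\bth)\,\xi_a^2 .
\]
Let $g=|\B\omega_j|^2$ on the cells with $a(j)\in\T$, and $g=0$ elsewhere. The positive level sets of $g$ are null sets, and $|\{g=0\}|<m_*|\Omega_0|$. Hence there is $g_*\in(0,\sup g)$ with $|\{g<g_*\}|=m_*|\Omega_0|$.

We fill $\Omega_0$ in the order of increasing $g$ with the pure materials in the order of decreasing density. This gives $\bphi^*\in\A$ whose density is maximal exactly on $\{g<g_*\}$, up to null sets. On each set $\{g>s\}$, the design $\bphi^*$ has the least mass among all elements of $\A$. Integrating over $s>0$ and writing $I_a^*=I_a(\bphi^*)$, we obtain
\begin{equation}\label{BATH}
\sum_{a\in\T}I^*_a=\int_{\Omega_0}\rho(\bphi^*)g\le\int_{\Omega_0}\rho(\bth)g=\sum_{a\in\T}I_a(\bth)\qquad\text{for all }\bth\in\A.
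\end{equation}

Next, we define unit vectors $v_a\in\R^M$, $a\in\T$. Let $v_{(p,p)}$ be the $p$-th standard basis vector, and for $p<q$ let
\[
v_{(p,q)}=\frac{v_{(p,q-1)}+v_{(p+1,q)}}{c_{pq}},\qquad c_{pq}=|v_{(p,q-1)}+v_{(p+1,q)}| .
\]
The entries of $v_{(p,q)}$ in the positions $p,\dots,q$ are positive, and the others vanish. With a number $\delta>0$ to be fixed in Lemma~\ref{bars}, we set
\begin{equation}\label{KL}
L(\xi)=\sum_{p<q}\big(\xi_{(p,q-1)}+\xi_{(p+1,q)}-c_{pq}\,\xi_{(p,q)}\big)^2,\qquad
K(\xi)=\sum_{a\in\T}I_a^*\xi_a^2+\delta L(\xi).
\end{equation}
An element of $\mathcal N=\{\xi\in\R^\T:L(\xi)=0\}$ is determined by its entries $\xi_{(p,p)}$. Therefore
\[
\mathcal N=\{(v_a\cdot y)_{a\in\T}:y\in\R^M\},\qquad\dim\mathcal N=M.
\]
Let $\hat\xi^1,\dots,\hat\xi^M$ be the basis of $\mathcal N$ given by the standard basis of $\R^M$. Since $\sum_i(\hat\xi^i_a)^2=1$ for all $a\in\T$, inequality \eqref{BATH} becomes
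\begin{equation}\label{DUAL}
\sum_{i=1}^MK(\hat\xi^i)\le\sum_{i=1}^MI_\bth(\hat\xi^i)\qquad\text{for all }\bth\in\A.
\end{equation}
No shorter non-trivial family has this property.

\begin{Lem}[Rank of the limit multipliers]\label{rank}
Let $\Lambda\le1$, and let $\xi^1,\dots,\xi^r\in\R^\T$, not all zero, satisfy
\[
\sum_{i=1}^rK(\xi^i)\le\Lambda\sum_{i=1}^rI_\bth(\xi^i)\qquad\text{for all }\bth\in\A.
\]
Then $\Lambda=1$ and $r\ge M$.
\end{Lem}

\begin{proof}
Put $z_a=\sum_i(\xi_a^i)^2$. The choice $\bth=\bphi^*$ shows that $\Lambda=1$ and that $\xi^i\in\mathcal N$ for all $i$. The hypothesis then says that $\bphi^*$ minimizes $\sum_{a\in\T}z_aI_a(\bth)$ over $\A$.

Suppose that $z_a>z_{a'}$ for some $a,a'\in\T$. Choose $s\in(0,g_*)$ with $z_a(g_*-s)>z_{a'}(g_*+s)$. The function $g$ has the same range on all cells with label in $\T$. Hence we find a subset of $\{g_*-s<g<g_*\}$ in a cell with label $a$ and a subset of $\{g_*<g<g_*+s\}$ in a cell with label $a'$, of equal positive measure, on each of which $\bphi^*$ is constant. The material in the first set is strictly denser. Exchanging the two materials preserves membership in $\A$ and strictly decreases $\sum_az_aI_a$, a contradiction. Thus all $z_a$ equal the same number $z>0$.

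Write $\xi^i_a=v_a\cdot y^i$ and consider the symmetric $M\times M$ matrix $S=\sum_iy^i\otimes y^i-z\,\mathrm{Id}$. It satisfies $v_a\cdot Sv_a=0$ for all $a\in\T$. For $a=(p,q)$, this equation contains $S_{pq}$ with a positive coefficient, and otherwise only entries $S_{ij}$ with $|i-j|<q-p$. Induction on $q-p$ gives $S=0$. Hence $y^1,\dots,y^r$ span $\R^M$.
\end{proof}

\subsection{The bars}

By a rigid motion we mean an affine field with zero strain. A \emph{bar} $b$ consists of a point $p_b$ in the relative interior of a face of a cell, a unit normal $\B\nu_b$ of that face, and a vector $\bt_b$ with $\bt_b\cdot\B\nu_b=1$. If the face borders on $F$, we let $\B\nu_b$ point into $F$. Suppose that the side into which $\B\nu_b$ points undergoes the rigid motion $\br^+$, and the other side $\br^-$. The \emph{elongation} of $b$ is then $(\br^+-\br^-)(p_b)\cdot\bt_b$. Its value for $\B U_\xi$ is denoted by $\Delta_b(\xi)$.

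\begin{Lem}[Realization of the limit stiffness]\label{bars}
If $\delta$ is small enough, there is a finite family of bars with distinct points $p_b$, divided into \emph{stiff} and \emph{soft} bars, with the following properties.
\begin{enumerate}
\item[\rm(a)] A field that vanishes on $F$ and is rigid on every cell has zero elongation in all stiff bars if and only if it equals $\B U_\xi$ for some $\xi$.
\item[\rm(b)] Every soft bar joins two cells, and its elongation $\Delta_b$ does not vanish identically on $\mathcal N$. There are numbers $\kappa_b>0$ such that
\[
K(\xi)=\sum_{b\text{ soft}}\kappa_b\,\Delta_b(\xi)^2 .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Let $2s_0$ be the side length of the cells. Consider cells $Q_j$ and $Q_{j'}=Q_j+2s_0\B e_1$ that move by $\alpha\B\omega_j$ and $\alpha'\B\omega_{j'}$. Let $p_b=x^j+s_0\B e_1+y\B e_2$ with $0<|y|<s_0$, and let $\bt_b=\B e_1+(z/s_0)\B e_2$. The elongation is
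\[
(y-z)\alpha-(y+z)\alpha'.
\]
The choices $z=0$, $z=y$ and $z=3y$ give non-zero multiples of
\begin{equation}\label{TYPES}
\alpha-\alpha',\qquad\alpha',\qquad\alpha+2\alpha'.
\end{equation}
By rotation, the same is possible on faces with normal $\B e_2$. Across a face with normal $\B e_i$, $i\ge3$, we have $\B\omega_j=\B\omega_{j'}$, and $\bt_b=\B e_i+\B\omega_j(p_b)$ gives the elongation $(\alpha'-\alpha)|\B\omega_j(p_b)|^2$. In every case infinitely many points are available, so the points $p_b$ below can be chosen distinct.

(a) On every face of every cell we place a stiff bar with $\bt_b=\B\nu_b$ at the centre. On faces with normal $\B e_i$, $i\ge3$, we add $d-1$ further such bars, so that the $d$ points are affinely independent. Between tied cells we add a stiff bar whose elongation is a non-zero multiple of $\alpha-\alpha'$. All these elongations vanish for $\B U_\xi$.

Conversely, suppose that they vanish for rigid motions $\br_j$ of the cells. The function $\br_j\cdot\B e_i$ is affine and does not depend on $x_i$. We follow the row of cells through $Q_j$ in the direction $\B e_i$ until it reaches $F$. This gives $\br_j\cdot\B e_i\equiv0$ for $i\ge3$, and $\br_j(x^j)\cdot\B e_i=0$ for $i=1,2$. Hence $\br_j$ is a multiple of $\B\omega_j$. Because of the ties, the factor depends only on $a(j)$.

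(b) Every mixed term of $\delta L$ couples two of the bricks in \eqref{TRI}. We reproduce it by a soft bar on their common face. We use the first type in \eqref{TYPES} if the coefficient is negative, and the third type if it is positive. The weights of these bars are $O(\delta)$. What remains of $K$ is a diagonal form with coefficients $I_a^*+O(\delta)$, $a\in\T$, which are positive for small $\delta$. It is reproduced by one bar of the second type inside each brick. Finally, the $v_a$ are distinct unit vectors. Thus $v_a-v_{a'}$, $v_a$ and $v_a+2v_{a'}$ are non-zero for $a\ne a'$, and no $\Delta_b$ vanishes on $\mathcal N$.
\end{proof}

\subsection{The slit domain}

The optimizer also chooses the material in the bars, so we dimension them for the stiffest possible mixture. The function $(\B y,X)\mapsto\C(\B y)X:X$ is affine in $\B y\in\B G$. It is convex and coercive on the affine space of symmetric matrices with $\bt_b\cdot X\bt_b=1$. Hence it has a saddle point $(\bphi_b,X_b)$, with value $Y_b>0$. This means that $\bt_b\cdot X_b\bt_b=1$ and
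\begin{equation}\label{SADDLE}
\C(\B y)X_b:X_b\le Y_b,\qquad \C(\bphi_b)X:X\ge Y_b\,(\bt_b\cdot X\bt_b)^2
\end{equation}
for all $\B y\in\B G$ and all symmetric $X$.

For small $\eta>0$, let $Q_j^\eta$ be the open cube of points in $Q_j$ at distance greater than $\eta$ from $\partial Q_j$. Put $\ell_b=2\eta$ if $b$ joins two cells, and $\ell_b=\eta$ if it joins a cell to $F$. We define
\[
S_b=\{y\perp\B\nu_b:|y|_\infty<h_b\},\qquad
T_b=\{p_b+y+s\bt_b:\ y\in S_b,\ -\eta\le s\le\ell_b-\eta\}.
\]
For stiff bars we set $\kappa_b=\log(1/\eta)$. The widths $h_b$ are determined by
\begin{equation}\label{SCALE}
\frac{Y_b|S_b|}{\ell_b}=\sigma\kappa_b,\qquad\text{where }\sigma=\sigma(\eta)=\eta^{(3d-5)/2}.
\end{equation}
Thus $\sigma\to0$ as $\eta\to0$, $|T_b|=|S_b|\ell_b$, and
\begin{equation}\label{WIDTH}
c\,\eta^{3/2}\le h_b\le C\eta^{3/2}\log(1/\eta).
\end{equation}
The new design domain is
\begin{equation}\label{DOM}
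\Omega_\eta=F\cup\bigcup_jQ_j^\eta\cup\bigcup_bT_b .
\end{equation}
For small $\eta$, the prisms $T_b$ have disjoint closures and end transversally in the interior of flat faces. Hence $\Omega_\eta$ is a connected Lipschitz domain. The set $\Omega_0\setminus\Omega_\eta$ is compact and has measure $O(\eta)$. We keep $\Gamma_D$, so the new boundary is traction-free.

\section{Analysis of the state equation}

\subsection{Conventions for perturbed data}

We pull every perturbed problem back to $\Omega_\eta$ by composition with $\Phi$. From now on, $A_\bphi$, $B_\bphi$ and $\Gm$ denote the pulled-back objects, while $A^0_\bphi$ and $B^0_\bphi$ are the unperturbed forms. The symbols $\C$ and $\rho$ keep the meaning \eqref{LAW}.

A $\tau$-perturbation changes the strain by at most $C\tau|\nabla\bu|$ pointwise. By Korn's inequality on $\Omega_\eta$, we can therefore fix $\tau_\eta\in(0,\eta)$ such that
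\begin{equation}\label{PERT}
\begin{aligned}
|A_\bphi(\bu,\bv)-A^0_\bphi(\bu,\bv)|&\le\eta\,\norm{\E(\bu)}\,\norm{\E(\bv)},\\
|B_\bphi(\bu,\bv)-B^0_\bphi(\bu,\bv)|&\le\eta\,\norm{\bu}\,\norm{\bv}
\end{aligned}
\end{equation}
for all $\tau_\eta$-perturbations, all $\B G$-valued $\bphi$ and all $\bu,\bv\in H^1_D(\Omega_\eta)$. The mean value constraint now involves the weight $\det D\Phi=1+O(\eta)$ and the vector $\tilde{\B m}=\B m+O(\eta)$.

In this section we consider a sequence $\eta=\eta_n\to0$, arbitrary $\tau_{\eta_n}$-perturbations, and arbitrary admissible phase-fields $\bphi_n$. We write $A_n=A_{\bphi_n}$, $B_n=B_{\bphi_n}$ and $\lambda_{j,n}=\lambda_j^{\bphi_n}$. Phase-fields are extended to $\Omega_0$ by $\B m$, and displacements by zero. After passing to a subsequence, we have
\begin{equation}\label{LIMITS}
\bphi_n\overset{*}{\rightharpoonup}\bphi_\infty\in\A,\qquad
\frac{\lambda_{k,n}}\sigma\to\Lambda\in[0,\infty],\qquad
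\frac1{Y_b|T_b|}\int_{T_b}\C(\bphi_n)X_b:X_b\to\beta_b .
\end{equation}
Here the first convergence is in $L^\infty$, and $\beta_b\le1$ by \eqref{SADDLE}. We abbreviate $I_\infty=I_{\bphi_\infty}$.

A sequence $\bu_n\in H^1_D(\Omega_{\eta_n})$ has \emph{low energy} if $\norm{\bu_n}\le C$ and $\norm{\E(\bu_n)}^2\le C\sigma$. We write $\bu_n\to\xi$ if $\bu_n\to\B U_\xi$ in $L^2(\Omega_0)$. By \eqref{PERT} and \eqref{LIMITS},
\begin{equation}\label{MASS}
B_n(\bu_n,\bu_n')\to I_\infty(\xi,\xi')\qquad\text{whenever }\bu_n\to\xi\text{ and }\bu_n'\to\xi'.
\end{equation}

\subsection{Test functions and compactness}

\begin{Lem}[Interpolation along a bar]\label{interp}
Let $\br^\pm$ be rigid motions with elongation $\Delta$ in the bar $b$. There is a Lipschitz field $R_b(\br^-,\br^+)$ on $T_b$, linear in $(\br^-,\br^+)$, which agrees with $\br^\pm$ on the respective ends of $T_b$. Uniformly for bounded $\br^\pm$, it satisfies
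\[
|R_b(\br^-,\br^+)|\le C,\qquad
\int_{T_b}\Big|\E\big(R_b(\br^-,\br^+)\big)-\frac\Delta{\ell_b}X_b\Big|^2=o(\sigma).
\]
\end{Lem}

\begin{proof}
We drop the index $b$ and subtract $\br^-$. Let $P$ be the matrix whose columns are the coordinate vectors tangential to the face, followed by $\bt$. It does not depend on $\eta$. We substitute $x=p-\eta\bt+P(y,s)$ and replace $\bu$ by $P^T\bu$. The strain becomes $P^T\E(\bu)P$. We may therefore assume that $T=(-h,h)^{d-1}\times[0,\ell]$, $\bt=\B e_d$ and $X_{dd}=1$.

The last component of the rigid motion $\br^+-\Delta X\B e_d$ vanishes on the axis $y=0$. Hence this motion has the form
\[
\big(f(s)+Wy,\;-y\cdot f'(s)\big)
\]
with $f$ affine and $W$ skew-symmetric. Let $\chi$ be smooth, equal to $0$ near $s=0$ and to $1$ near $s=\ell$, with $|\chi^{(i)}|\le C\ell^{-i}$ for $i\le2$. Let $\zeta(s)=\min\{1,s/h,(\ell-s)/h\}$. We define
\[
R(y,s)=\frac\Delta\ell\,X\begin{pmatrix}\zeta(s)y\\ s\end{pmatrix}
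+\begin{pmatrix}\chi f+\chi Wy\\ -y\cdot(\chi f)'\end{pmatrix}.
\]
This field is bounded and has the required end values. The first summand has strain $\Delta X/\ell$ where $\zeta=1$. On the remaining fraction $2h/\ell$ of $T$, its gradient is $O(1/\ell)$. The only non-zero strain components of the second summand are $\frac12\chi'Wy$ and $-y\cdot(\chi f)''$, and both are $O(h/\ell^2)$. The integral in the statement is thus at most
\[
C\,\frac{|S|}\ell\cdot\frac h\ell\le C\sigma\,\eta^{1/2}\log^2(1/\eta),
\]
by \eqref{SCALE} and \eqref{WIDTH}.
\end{proof}

Let $R\xi\in H^1_D(\Omega_\eta)$ equal $\B U_\xi$ on $F$ and on the cubes $Q_j^\eta$, and let it be given by Lemma~\ref{interp} on the bars. Stiff bars have zero elongation. Hence, uniformly for bounded $\xi$,
\begin{equation}\label{STRAIN}
\Big\|\E(R\xi)-\sum_{b\text{ soft}}\frac{\Delta_b(\xi)}{\ell_b}X_b\,1_{T_b}\Big\|^2=o(\sigma).
\end{equation}
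In particular, $R\xi$ has low energy and $R\xi\to\xi$. From \eqref{SCALE}, \eqref{PERT} and \eqref{LIMITS} we get
\begin{equation}\label{UPPER}
\frac{A_n(R\xi)}\sigma\to\sum_{b\text{ soft}}\beta_b\kappa_b\Delta_b(\xi)^2\le K(\xi).
\end{equation}

\begin{Lem}[Compactness of low-energy sequences]\label{comp}
Let $(\bu_n)$ have low energy. Along a subsequence, the following holds.
\begin{enumerate}
\item[\rm(a)] We have $\bu_n\to\xi$ for some $\xi\in\R^{\T\cup\Z}$. Moreover, there are rigid motions $\br_{j,n}\to\xi_{a(j)}\B\omega_j$ with $\norm{\bu_n-\br_{j,n}}^2_{H^1(Q_j^\eta)}\le C\sigma$.
\item[\rm(b)] If the $\B G$-valued maps $\bth_n$ equal $\bphi_b$ on $T_b$ for every soft bar, then
\[
\liminf_{n\to\infty}\sigma^{-1}A_{\bth_n}(\bu_n)\ge K(\xi).
\]
In particular, $\norm{\E(\bu_n)}^2=o(\sigma)$ implies $\xi\in\R^\Z$.
\end{enumerate}
\end{Lem}

\begin{proof}
The Korn, Sobolev and trace constants of the cubes $Q_j^\eta$ are uniform in $\eta$. Korn's inequality gives $\norm{\bu_n}^2_{H^1(F)}\le C\sigma$, as well as rigid motions $\br_{j,n}$ with the bound in (a). These are bounded, so we may assume that $\br_{j,n}\to\br_j$.

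\emph{Step 1: The elongations.} Let $D_{b,n}$ be the difference of the mean values of $\bu_n\cdot\bt_b$ over the two ends of $T_b$. Integration along the direction $\bt_b$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
D_{b,n}=\frac1{|S_b|}\int_{T_b}\bt_b\cdot\E(\bu_n)\bt_b,\qquad
\sigma\kappa_bD_{b,n}^2\le Y_b\int_{T_b}\big(\bt_b\cdot\E(\bu_n)\bt_b\big)^2 .
\end{equation}
Traces of $H^1$-functions belong to $L^q$ for $q=2(d-1)/(d-\frac74)$. By H\"older's inequality, the squared mean value of $\bu_n-\br_{j,n}$ over an end of $T_b$ lying in $\partial Q_j^\eta$ is at most
\[
C|S_b|^{-2/q}\sigma\le C\eta^{-\frac32(d-\frac74)}\,\eta^{\frac{3d-5}2}=C\eta^{1/8}.
\]
The same bound holds for $\bu_n$ at an end lying in $\partial F$. For a rigid motion $\br$, the mean value of $\br\cdot\bt_b$ over either end is $\br(p_b)\cdot\bt_b$. Hence $D_{b,n}$ converges to the elongation produced by the motions $\br_j$.

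For stiff bars we have $\kappa_b\to\infty$, so this limit is zero by \eqref{CS}. Lemma~\ref{bars}(a) yields $\br_j=\xi_{a(j)}\B\omega_j$ for some $\xi$. For soft bars we obtain $D_{b,n}\to\Delta_b(\xi)$. Summing \eqref{CS} over the soft bars and using \eqref{SADDLE} and \eqref{PERT} proves (b), since $K$ vanishes only on $\R^\Z$.

\emph{Step 2: The bars carry no mass.} It remains to show that $\norm{\bu_n}_{L^2(T_b)}\to0$. The translate $T_b'=T_b-\ell_b\bt_b$ lies in one of the cubes $Q_j^\eta$, up to a null set. We apply the substitution from the proof of Lemma~\ref{interp}, with the tangential columns of $P$ multiplied by $h_b$ and the last column by $\ell_b$. It maps $T_b\cup T_b'$ onto a fixed box, and $T_b'$ onto one half of it. The transformed field $\bv=P^T\bu_n$ satisfies
\[
c\,h_b|\bu_n|\le|\bv|\le C\eta|\bu_n|,\qquad|\E(\bv)|\le C\eta^2|\E(\bu_n)|.
\]
By Korn's inequality, the $L^2$-norm of $\bv$ on the box is controlled by that of $\E(\bv)$ and by the $L^2$-norm of $\bv$ on this half. Thus
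\[
h_b^2\norm{\bu_n}_{L^2(T_b)}^2\le C\eta^4\norm{\E(\bu_n)}^2+C\eta^2\norm{\bu_n}^2_{L^2(T_b')}.
\]
Since $|T_b'|\le C\eta^d$, the embedding $H^1(Q_j^\eta)\subset L^{4d/(2d-3)}$ gives $\norm{\bu_n}^2_{L^2(T_b')}\le C\eta^{3/2}$. With \eqref{WIDTH} we conclude that $\norm{\bu_n}^2_{L^2(T_b)}\le C\eta^{1/2}$.
\end{proof}

\subsection{The low eigenvalues}

\begin{Lem}[Asymptotics of the $k$-th eigenvalue]\label{eig}
In the setting of \eqref{LIMITS}, the following holds.
\begin{enumerate}
\item[\rm(a)] If $(\bv_n)$ has low energy and $\bv_n\to\xi\in\R^\T\setminus\{0\}$, then
\[
\Lambda\,I_\infty(\xi)\le\liminf_{n\to\infty}\sigma^{-1}A_n(\bv_n).
\]
\item[\rm(b)] We have $\lambda_{k-1,n}=o(\sigma)$ and $0<\Lambda\le1$.
\item[\rm(c)] Any fixed number of orthonormal eigenfunctions to $\lambda_{k,n}$ have low energy. Along a subsequence they converge to $I_\infty$-orthonormal vectors in $\R^\T$.
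\end{enumerate}
\end{Lem}

\begin{proof}
For $\xi'\in\R^\Z$, all soft elongations vanish. By \eqref{STRAIN}, we have $A_n(R\xi')=o(\sigma)|\xi'|^2$. As $\dim\R^\Z=k-1$, the min-max principle and \eqref{MASS} give $\lambda_{k-1,n}=o(\sigma)$.

For (a), consider $\bu=t\bv_n+R\xi'$ with $\xi'\in\R^\Z$ and $t^2+|\xi'|^2=1$. Uniformly in $(t,\xi')$,
\[
A_n(\bu)=t^2A_n(\bv_n)+o(\sigma),\qquad B_n(\bu)=t^2I_\infty(\xi)+I_\infty(\xi')+o(1).
\]
These fields span a space of dimension $k$, and the min-max principle gives (a). By \eqref{DUAL}, some $\hat\xi^i$ satisfies $K(\hat\xi^i)\le I_\infty(\hat\xi^i)$. Applying (a) and \eqref{UPPER} to $R\hat\xi^i$ yields $\Lambda\le1$.

Suppose that $\Lambda=0$. By Lemma~\ref{comp} and \eqref{MASS}, the first $k$ eigenfunctions then converge along a subsequence to $k$ orthonormal vectors in $\R^\Z$. This is impossible, and (b) follows.

In (c), only the claim that the limits lie in $\R^\T$ remains to be proved. Let $\bw_n\to\xi$ be normalized eigenfunctions to $\lambda_{k,n}$, and let $\xi'\in\R^\Z$. Then
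\[
\lambda_{k,n}|B_n(\bw_n,R\xi')|=|A_n(\bw_n,R\xi')|\le\lambda_{k,n}^{1/2}A_n(R\xi')^{1/2}=o(\sigma).
\]
Since $\Lambda>0$, we get $I_\infty(\xi,\xi')=0$. The form $I_\infty$ is diagonal, so $\xi\in\R^\T$.
\end{proof}

The sequences in \eqref{LIMITS} were arbitrary. Hence there is $c_0>0$ such that, for small $\eta$,
\begin{equation}\label{UNIF}
c_0\sigma\le\lambda_k^\bphi\le2\sigma,\qquad\lambda_{k-1}^\bphi=o(\sigma),
\end{equation}
uniformly over all $\tau_\eta$-perturbations and all admissible $\bphi$.

\section{Eigenvalue optimization}

We begin with a first-order condition that does not require simplicity. Conditions of this type are classical, see \cite{CO,SLO}. The affine laws \eqref{LAW} allow a short proof, valid on any design domain and for perturbed data.

\begin{Lem}[The optimality system for multiple eigenvalues]\label{opt}
Let $\bphi$ be a local minimizer of $J$, let $\lambda=\lambda_k^\bphi$, and suppose that $\Psi'(\lambda)<0$. Then there are orthonormal eigenfunctions $\bw_1,\dots,\bw_r$ to $\lambda$ and weights $\mu_i>0$ with $\sum_i\mu_i=1$ such that
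\begin{equation}\label{VI}\tag{$VI_r$}
0\le\gamma\,(E^\eps)'(\bphi)(\bth-\bphi)+\Psi'(\lambda)\sum_{i=1}^r\mu_i\big(A_\bth(\bw_i)-\lambda B_\bth(\bw_i)\big)
\end{equation}
for all $\bth\in\Gm$.
\end{Lem}

Since $A_\bphi(\bw_i)=\lambda B_\bphi(\bw_i)$, the case $r=1$ is the variational inequality of \cite[Thm.~6.2]{GHK}.

\begin{proof}
Fix $\bth\in\Gm$, and put $\bphi_t=\bphi+t(\bth-\bphi)$ and $q_\bth=A_\bth-\lambda B_\bth$. Passing from $\bphi$ to $\bphi_t$ changes both quadratic forms by a factor $1+O(t)$. Hence
\begin{equation}\label{LIP}
|\lambda_j^{\bphi_t}-\lambda_j^\bphi|\le Ct\,\lambda_j^\bphi\qquad\text{for all }j,
\end{equation}
where $C$ depends only on the materials.

Let $V$ be the $B_\bphi$-orthogonal complement of the eigenfunctions with eigenvalue less than $\lambda$. It has codimension at most $k-1$, and $q_\bphi\ge0$ on $V$. Let $\bu_t$ minimize $A_{\bphi_t}$ on $V$ subject to $B_{\bphi_t}(\bu_t)=1$. The min-max principle gives
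\[
\lambda_k^{\bphi_t}-\lambda\ge A_{\bphi_t}(\bu_t)-\lambda=(1-t)q_\bphi(\bu_t)+t\,q_\bth(\bu_t)\ge t\,q_\bth(\bu_t).
\]
As $t\downarrow0$, we have $A_{\bphi_t}(\bu_t)\to\lambda$. Every weak $H^1$-accumulation point $\bu$ of $\bu_t$ thus satisfies $\bu\in V$, $B_\bphi(\bu)=1$ and $A_\bphi(\bu)\le\lambda$. It is therefore a normalized eigenfunction to $\lambda$. The form $q_\bth$ is weakly lower semicontinuous and $\Psi'(\lambda)<0$, so local minimality and \eqref{LIP} imply
\[
0\le\gamma\,(E^\eps)'(\bphi)(\bth-\bphi)+\Psi'(\lambda)\,q_\bth(\bu).
\]

Represent $q_\bth$ on the eigenspace by a symmetric matrix in an orthonormal basis. We have shown that
\[
\inf_{\bth\in\Gm}\ \max_Z\ \big[\gamma\,(E^\eps)'(\bphi)(\bth-\bphi)+\Psi'(\lambda)\operatorname{tr}(Zq_\bth)\big]\ge0,
\]
where $Z$ ranges over the compact convex set of positive semidefinite matrices of trace one. The bracket is continuous and affine in each variable. By the minimax theorem \cite{Sion}, one matrix $Z$ works for all $\bth$. Its spectral decomposition gives \eqref{VI}.
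\end{proof}

We can now state the main result.

\begin{Thm}[Stable multiplicity at all local minimizers]\label{main}
Let $d\ge2$ and $k,M\ge1$. Let $\Omega_0$, $\Gamma_D$, $\B m$ and the affine laws \eqref{LAW} be as in Section~2, with densities that are not all equal. Let $\Omega_\eta$ be the domains \eqref{DOM}. There are $c_*,\eta_*>0$, depending only on these data, such that the following holds for $\eta<\eta_*$ and every $\tau_\eta$-perturbation of $(\Omega_\eta,\Gamma_D,\C_i,\varrho_i,\B m)$.

Let $\Psi$, $\gamma$, $\eps$ and $\psi_0$ be as in Section~2. Let $\bphi$ be a local minimizer of $J$ whose eigenvalue $\lambda=\lambda_k^\bphi$ satisfies
\begin{equation}\label{SMALL}
\gamma\Big(\eps+\frac1\eps\max_{\B G}|\nabla\psi_0|\Big)\le-c_*\,\lambda\,\Psi'(\lambda).
\end{equation}
Then
\[
\lambda_{k-1}^\bphi<\lambda_k^\bphi=\dots=\lambda_{k+M-1}^\bphi<\lambda_{k+M}^\bphi .
\]
Moreover, \eqref{VI} holds with $r=M$, and it fails for every choice of $r<M$ orthonormal eigenfunctions to $\lambda$ and positive weights with sum one.
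\end{Thm}

The core of the proof is a statement about designs that are almost stationary for the eigenvalue alone.

\begin{Lem}[Multiplicity at almost stationary designs]\label{key}
There are $c_1,\eta_1>0$ with the following property. Let $\eta<\eta_1$, consider a $\tau_\eta$-perturbation, and let $\bphi\in\Gm$. Suppose that orthonormal eigenfunctions $\bw_1,\dots,\bw_r$ to $\lambda=\lambda_k^\bphi$ and positive weights $\mu_i$ with sum one satisfy
\begin{equation}\label{ALMOST}
\sum_{i=1}^r\mu_i\big(A_\bth(\bw_i)-\lambda B_\bth(\bw_i)\big)\le c_1\lambda\big(1+\norm{\nabla\bth}^2\big)\qquad\text{for all }\bth\in\Gm.
\end{equation}
Then $r=M$, and \eqref{MULT} holds.
\end{Lem}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eta_n\to0$ and with $1/n$ in place of $c_1$. We use the notation of Section~4 and pass to subsequences without relabeling. By Lemma~\ref{eig}(c), the multiplicity of $\lambda_{k,n}$ is eventually at most $|\T|$. We may thus assume that $r$ is constant, that $\mu_{i,n}\to\mu_i\ge0$, and that $\bw_{i,n}\to\xi^i\in\R^\T\setminus\{0\}$.

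\emph{Step 1: Competitors.} Fix a closed ball $B_0\subset F$ and a smooth function $\chi_0\ge0$ with support in $B_0$ and integral one. Let $\A_0$ be the set of $\bth\in\A\cap C^\infty(\overline{\Omega_0};\R^N)$ that equal $\bphi_b$ near $p_b$ for every soft bar, and whose components are positive on $B_0$.

This set is dense in $\A$ with respect to $L^1$. Indeed, first replace $\bth\in\A$ by $(1-s)\bth+s\B m$ with small $s>0$, so that all components are at least $s\min_im_i$. Then extend by $\B m$, mollify, and interpolate smoothly to $\bphi_b$ in small balls around the points $p_b$. These operations change the mean value by an amount that can be made arbitrarily small compared with $s$. We restore it by adding $\chi_0\B y$ with $\sum_iy_i=0$, and the values remain in $\B G$.

In the same way, for $\bth\in\A_0$ there are $\B y_n\to\B0$ such that $\bth_n=\bth+\chi_0\B y_n$ is admissible for the $n$-th problem when $n$ is large. The gradients of $\bth_n$ are bounded, and $\bth_n=\bphi_b$ on every soft $T_b$ for large $n$.

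\emph{Step 2: At least $M$ eigenfunctions are needed.} We insert $\bth_n$ in \eqref{ALMOST}, divide by $\sigma$ and apply Lemma~\ref{comp}. This gives
\[
\sum_{i=1}^r\mu_iK(\xi^i)\le\Lambda\sum_{i=1}^r\mu_iI_\bth(\xi^i)
\]
for all $\bth\in\A_0$, and by density for all $\bth\in\A$. We know that $\Lambda\le1$. Lemma~\ref{rank}, applied to the vectors $\sqrt{\mu_i}\,\xi^i$, yields
\begin{equation}\label{RM}
\Lambda=1\qquad\text{and}\qquad r\ge M .
\end{equation}

\emph{Step 3: The limit coefficients.} By Lemma~\ref{eig}(a), \eqref{UPPER} and \eqref{RM},
\[
I_\infty(\xi)\le\sum_{b\text{ soft}}\beta_b\kappa_b\Delta_b(\xi)^2\le K(\xi)\qquad\text{for all }\xi\in\R^\T.
\]
In view of \eqref{DUAL}, both inequalities are equalities at each $\hat\xi^i$. No soft elongation vanishes on $\mathcal N$, so $\beta_b=1$ for every soft bar.

Furthermore, each $\hat\xi^i$ lies in the kernel of the positive semidefinite form $K-I_\infty$ on $\R^\T$. It also lies in the kernel of $L$. By \eqref{KL}, this means that $(I_a^*-I_a(\bphi_\infty))\hat\xi_a^i=0$ for all $a\in\T$ and all $i$. As $v_a\neq0$, we conclude that
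\begin{equation}\label{IDENT}
K-I_\infty=\delta L\qquad\text{on }\R^\T .
\end{equation}

\emph{Step 4: Limits of eigenfunctions lie in $\mathcal N$.} Let $\bu_n\to\xi\in\R^\T$ be any normalized eigenfunctions to $\lambda_{k,n}$. Fix a soft bar $b$, and let $\br_n^\pm$ be the rigid motions that Lemma~\ref{comp}(a) assigns to the two adjacent cubes. Let $\B V_n$ equal $\br_n^\pm$ on these cubes and $R_b(\br_n^-,\br_n^+)$ on $T_b$. Choose a fixed smooth cut-off function $\zeta_b$ that equals one near $p_b$, and whose support meets $\Omega_\eta$ only in these three sets. We put
\[
\bz_n=\zeta_b(\bu_n-\B V_n).
\]
By Lemmas~\ref{interp} and~\ref{comp}(a), the sequence $(\bz_n)$ has low energy and tends to zero in $L^2$. The numbers
\[
f_{b,n}=\frac1{\sigma\ell_b}\int_{T_b}\C(\bphi_n)\E(\bz_n):X_b
\]
are bounded by \eqref{SCALE} and the Cauchy--Schwarz inequality. We may assume that $f_{b,n}\to f_b$.

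Choose $\xi'\in\mathcal N$ with $\Delta_b(\xi')\ne0$. By \eqref{STRAIN} and \eqref{PERT}, we have $\sigma^{-1}A_n(R\xi',\bz_n)\to\Delta_b(\xi')f_b$. Lemma~\ref{eig}(a), applied to $R\xi'+t\bz_n$, gives
\[
I_\infty(\xi')\le K(\xi')+2t\,\Delta_b(\xi')f_b+Ct^2\qquad\text{for all }t\in\R .
\]
Since $K(\xi')=I_\infty(\xi')$ by \eqref{IDENT}, it follows that $f_b=0$.

On $T_b$ we have $\bu_n=\bz_n+\B V_n$, and the elongation of $\br_n^\pm$ tends to $\Delta_b(\xi)$. Lemma~\ref{interp} and $\beta_b=1$ therefore imply
\[
\frac1{\sigma\ell_b}\int_{T_b}\C(\bphi_n)\E(\bu_n):X_b\to\kappa_b\Delta_b(\xi).
\]
This holds for every soft bar. With \eqref{STRAIN}, we obtain $\sigma^{-1}A_n(\bu_n,R\xi)\to K(\xi)$. On the other hand, the state equation and \eqref{MASS} give
\[
\sigma^{-1}A_n(\bu_n,R\xi)=\sigma^{-1}\lambda_{k,n}B_n(\bu_n,R\xi)\to I_\infty(\xi).
\]
By \eqref{IDENT}, we have $L(\xi)=0$.

\emph{Step 5: Conclusion.} By Step~4 and Lemma~\ref{eig}(c), the multiplicity of $\lambda_{k,n}$ is eventually at most $\dim\mathcal N=M$. It is at least $r$, and $r\ge M$ by \eqref{RM}. Finally, Lemma~\ref{eig}(b) gives $\lambda_{k-1,n}<\lambda_{k,n}$ for large $n$. Hence $r=M$ and \eqref{MULT} holds for large $n$, contrary to the choice of the sequence.
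\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Condition \eqref{SMALL} forces $\Psi'(\lambda)<0$, so Lemma~\ref{opt} provides a family satisfying \eqref{VI}. Consider any such family. We have $\nabla\bphi:\nabla(\bth-\bphi)\le\frac14|\nabla\bth|^2$ and $|\bth-\bphi|\le\sqrt2$. Thus
\[
(E^\eps)'(\bphi)(\bth-\bphi)\le C\Big(\eps+\frac1\eps\max_{\B G}|\nabla\psi_0|\Big)\big(1+\norm{\nabla\bth}^2\big),
\]
where $C$ depends only on $d$ and $|\Omega_0|$. Dividing \eqref{VI} by $|\Psi'(\lambda)|$ and using \eqref{SMALL} with $c_*=c_1/C$, we arrive at \eqref{ALMOST}. Lemma~\ref{key} gives all assertions.
\end{proof}

Condition \eqref{SMALL} can be ensured without knowing the minimizer.

\begin{Cor}[Conditions on the data alone]\label{cor}
In the setting of Theorem~\ref{main}, fix $\eps$ and $\psi_0$. The conclusions hold for all $\tau_\eta$-perturbations and all local minimizers in each of the following cases.
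\begin{enumerate}
\item[\rm(a)] $\Psi'<0$ on $(0,\infty)$, $\eta$ is sufficiently small, and $\gamma\le\gamma_0(\eta,\Psi,\eps,\psi_0)$ for a suitable $\gamma_0>0$.
\item[\rm(b)] $-\lambda\Psi'(\lambda)\to\infty$ as $\lambda\downarrow0$, as for $\Psi(\lambda)=1/\lambda$, the weight $\gamma>0$ is arbitrary, and $\eta\le\eta_0(\gamma,\Psi,\eps,\psi_0)$ for a suitable $\eta_0>0$.
\end{enumerate}
\end{Cor}

\begin{proof}
By \eqref{UNIF}, every admissible design has $\lambda_k^\bphi\in[c_0\sigma,2\sigma]$. The minimum of $-\lambda\Psi'(\lambda)$ on this interval is positive in case (a), and tends to infinity as $\eta\to0$ in case (b).
\end{proof}

\begin{Rem}[Scope of the result]
The restriction $d\ge2$ is necessary, since all eigenvalues of \eqref{EWP} are simple for $d=1$. The slits cannot be replaced by a small perturbation of $\Omega_0$ in the sense of Definition~\ref{pert}. Under such perturbations, $\lambda_j^\bphi$ stays between fixed multiples of the $j$-th eigenvalue of a homogeneous body, for all $j$ and $\bphi$. This bounds the multiplicity of $\lambda_k^\bphi$.

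The radius $\tau_\eta$ depends on $M$ and $\eta$, and our planar domains have many holes. We make no claim about simply connected domains, about materials that all have the same density, or about the limit $\eps\to0$ with $\gamma$ and $\eta$ fixed.
\end{Rem}

\section{Several eigenvalues and discretization}

The objective in \cite{GHK} may involve several eigenvalues. On our domains, the one with the largest index dominates.

\begin{Cor}[Objectives with several eigenvalues]
Let $i_1<\dots<i_l=k$, and let $\Psi\in C^1([0,\infty)^l)$ satisfy $\partial_l\Psi(0)<0$. In the setting of Theorem~\ref{main}, fix $\eps$ and $\psi_0$, and choose first $\eta$ and then $\gamma$ sufficiently small. For every $\tau_\eta$-perturbation, all local minimizers of
\[
\Psi(\lambda_{i_1}^\bphi,\dots,\lambda_{i_l}^\bphi)+\gamma E^\eps(\bphi)
\]
in $\Gm$ satisfy \eqref{MULT}.
\end{Cor}

\begin{proof}
By \eqref{UNIF}, all arguments of $\Psi$ are close to zero for small $\eta$. There $|\nabla\Psi|\le C$ and $\partial_l\Psi\le-c$. We repeat the proof of Lemma~\ref{opt} and estimate the change of the lower eigenvalues by \eqref{LIP}. This gives \eqref{VI}, with $\partial_l\Psi$ in place of $\Psi'$ and with an additional term $C\lambda_{k-1}^\bphi$ on the right-hand side. By \eqref{UNIF}, this term is $o(\lambda_k^\bphi)$. Hence \eqref{ALMOST} holds for small $\eta$ and then small $\gamma$, and Lemma~\ref{key} applies.
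\end{proof}

Finally, we show that discretization does not split the optimal eigenvalue either. Let $\Omega_0$ be a polyhedron, so that $\Omega_\eta$ is one as well. For each $\eta$, fix a shape-regular family of conforming simplicial meshes of $\Omega_\eta$ that resolve $\Gamma_D$. The \emph{discrete problem} is obtained from the unperturbed one by restricting $H^1_D(\Omega_\eta)$ and $\Gm$ to continuous piecewise affine functions. All integrals are evaluated exactly.

\begin{Cor}[Finite element discretization]
After decreasing $c_*$ and $\eta_*$, for every $\eta<\eta_*$ there is $H_\eta>0$ with the following property. On each mesh of size at most $H_\eta$, every local minimizer of the discrete problem that satisfies \eqref{SMALL} has discrete eigenvalues satisfying \eqref{MULT}.
\end{Cor}

\begin{proof}
Lemma~\ref{opt} holds for the discrete problem with the same proof, and Lemma~\ref{comp} applies to discrete fields. In Lemmas~\ref{eig} and~\ref{key}, we only have to replace the test fields and the competitors by discrete ones.

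For fixed $\eta$, the fields $R\xi$ and $\zeta_b\B V_n$ range over a fixed finite-dimensional space of Lipschitz fields that vanish on $F$. If $H_\eta$ is small, they have discrete approximations, linear in $\xi$ and $\br^\pm_n$ respectively, with $H^1$-error at most $\sigma$ for parameters of unit size.

For a discrete field $\bu$, the $H^1$-error of the nodal interpolant of $\zeta_b\bu$ is at most $C(\eta)H_\eta\norm{\bu}_{H^1}$. This follows from the elementwise interpolation estimate, since $D^2\bu=0$ on each element. By Korn's inequality on $\Omega_\eta$, the error is at most $\eta\norm{\E(\bu)}$ if $H_\eta$ is small. All test fields thus change by $o(\sqrt\sigma)$ in $H^1$, which affects none of the limits.

We also choose $H_\eta\le\eta$ so small that nodal interpolation of any smooth function has $W^{1,\infty}$-error at most $\eta$ times its $C^2$-norm. In Step~1 of Lemma~\ref{key}, we interpolate $\bth$ and $\chi_0$ before correcting the mean value. The resulting competitors take values in $\B G$, have bounded gradients, converge uniformly to $\bth$, and equal $\bphi_b$ on the soft bars for large $n$. The rest of the proof is unchanged.
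\end{proof}

\end{document}
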